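# Levenberg–Marquardt with Classical Damping Almost Never Converges to Regular Minimizers of Bilinear Weighted Nuclear Norm Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted nuclear norm with non-decreasing weights can be replaced by a sum of squares when the unknown matrix is factorized. Iglesias, Olsson and Valtonen Örnhag use this to refine first order solutions with Levenberg–Marquardt. They accept every step that lowers the objective and then divide the damping by a constant.

In this paper we determine the accuracy of this method near regular minimizers. These have full rank factors and satisfy the usual stability condition for Gauss–Newton, except in directions where symmetry forbids it. If some weight is positive, then for all but countably many initial dampings, the starting points from which the method converges to a given regular minimizer form a null set. Almost every nearby run instead approaches an explicit two-cycle whose product is a shrunken version of the solution.

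Suppose that the solution has distinct non-zero singular values, and that the method starts from the SVD of a matrix of the same rank at a small distance $\varepsilon$. The final error is then $O(\varepsilon^4)$. For non-square matrices, generic initial damping and generic directions, this order is exact. For denoising with strictly increasing positive weights, we also give a linear worst case lower bound that holds for every damping rule that does not increase the objective.

## 1 Introduction

Low rank models in structure from motion are often estimated by solving

$$\min_X\ \sum_i a_i\sigma_i(X)+\|\mathcal AX-b\|^2, \tag{1}$$

where $X\in\mathbb R^{m\times n}$, $\mathcal A$ is linear and $0\le a_1\le a_2\le\dots$. Iglesias, Olsson and Valtonen Örnhag [1] proved that, over matrices of rank at most $k$, this is equivalent to minimizing

$$\varphi(w)=\sum_{i=1}^k a_i\frac{\|B_i\|^2+\|C_i\|^2}{2}+\|\mathcal A(BC^T)-b\|^2,\qquad w=(B,C). \tag{2}$$

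Among the factorizations of $X=U\Sigma V^T$, the *SVD factors* $(U\sqrt\Sigma,V\sqrt\Sigma)$ are optimal.

Since (2) is a smooth sum of squares, it can be treated with Levenberg–Marquardt (LM). Let $G=J^TJ$, where $J$ is the Jacobian of the residuals, and let $g=\frac12\nabla\varphi$. Given $\alpha>1$ and an initial damping $\lambda=\lambda_0>0$, Algorithm 1 of [1] repeats the following.

> Compute $\delta=-(G+\lambda I)^{-1}g$. If $\varphi(w+\delta)<\varphi(w)$, replace $(w,\lambda)$ by $(w+\delta,\lambda/\alpha)$. Otherwise replace $\lambda$ by $\alpha\lambda$.

We call this *classical LM*, since the rule is the textbook one [2,3]. We count a zero step as accepted, which does not affect the iterates. In [1] the method starts from the SVD factors of an ADMM solution, with the aim of avoiding the slow final phase of first order methods.

A scalar example shows what can go wrong. For $\varphi=B^2+C^2+(BC-4)^2$ the optimal product is $3$. The undamped step maps $(2,1)$ to $(1,2)$ and back, so both the objective and the product stay constant, with the product equal to $2$. We will see that such cycles exist for every $\mathcal A$ and $b$, and that near a regular minimizer the damping vanishes too quickly to remove them.

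### 1.1 Related Work and Contributions

Damped second order methods have a long history in matrix factorization [4]. Without regularization and noise, Zilber and Nadler [5] proved local quadratic convergence of Gauss–Newton under a restricted isometry assumption. LM with a sufficient decrease test has guarantees also for non-zero residuals [6].

It is known that simple decrease is not enough in general. Yuan [7] constructed a function on which a trust region method with this test fails, and Mascarenhas [8] constructed a divergent example for Gauss–Newton with line search. Those objectives were designed for the purpose. Here the objective is a standard one, and failure occurs from almost every nearby point.

The freedom in the factorization is also known to affect convergence. Bauch *et al.* [9] use averaging to suppress an oscillation in a related unregularized iteration. Cohen and Leplat [10] show that regularized alternating least squares is slow along rescalings of the columns. For linear autoencoders with increasing weights, Bao *et al.* [11] show that gradient descent is slow along rotations of the columns. We use the same rotations in Section 5. We also borrow the idea of tracking the imbalance of the factors [5,12], and that of pulling back a null set along the iteration [13].

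Our results are as follows.

- For generic $\lambda_0$, classical LM converges to a given regular minimizer only from a null set. We identify the limits of all nearby runs (Theorem 1).
- With SVD initialization near a regular minimizer with distinct singular values, an error $\varepsilon$ is reduced to $O(\varepsilon^4)$. If $m\ne n$, it is generically reduced no further, however many iterations are used (Theorem 2).
- For denoising with distinct singular values and strictly increasing positive weights, no monotone damping rule beats an explicit linear rate in the worst case (Theorem 3).

## 2 Two-Cycles of the Bilinear Parameterization

Throughout we assume $a_k>0$. We study solutions of rank $k$. This also covers wider factors whose remaining columns start at zero, since LM keeps those columns at zero.

Let $W=\frac12\operatorname{diag}(a)$, $R=\mathcal A^*(\mathcal A(BC^T)-b)$ and $L\delta=\delta_BC^T+B\delta_C^T$. With $H=\frac12\nabla^2\varphi$ we have

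$$
\begin{aligned}
g&=(BW+RC,\ CW+R^TB),\\
\langle\delta,G\delta\rangle&=\langle\delta_B,\delta_BW\rangle+\langle\delta_C,\delta_CW\rangle+\|\mathcal AL\delta\|^2,\\
\langle\delta,H\delta\rangle&=\langle\delta,G\delta\rangle+2\langle R,\delta_B\delta_C^T\rangle .
\end{aligned}\tag{3}
$$

We group the columns into blocks of equal weight. Let $\mathcal S$ be the space of symmetric block diagonal $k\times k$ matrices that vanish on the block of weight zero, if there is one. Note that $\dim\mathcal S\ge1$.

The *imbalance* $D(w)$ is the orthogonal projection of $B^TB-C^TC$ onto $\mathcal S$. For $s\in\mathcal S$, the derivative of $\varphi$ along $(Bs,-Cs)$ is $2\langle Ws,D(w)\rangle$. Hence $D=0$ at stationary points.

For a stationary point $\bar w=(\bar B,\bar C)$ and $s\in\mathcal S$ we define

$$P=2\cosh(2s)-I,\qquad \bar w[s]=\big(\bar Be^{s}P^{-1/2},\ \bar Ce^{-s}P^{-1/2}\big). \tag{4}$$

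**Lemma 1.** *At $\bar w[s]$ the step $\delta=\bar w[-s]-\bar w[s]$ solves $G\delta=-g$. The two points have the same objective value and the same product $\bar BP^{-1}\bar C^T$. Moreover $D(\delta)=0$.*

*Proof.* Write $\bar w[s]=(B,C)$ and $\bar w[-s]=(B',C')$. The linearized product is

$$BC^T+L\delta=B'C^T+BC'^T-BC^T=\bar B(e^{-2s}+e^{2s}-I)P^{-1}\bar C^T=\bar B\bar C^T.$$

Therefore $G\delta+g=(B'W+\bar RC,\ C'W+\bar R^TB)$, where $\bar R$ is the value of $R$ at $\bar w$. Since $s$ commutes with $W$, these components are those of $g(\bar w)=0$ multiplied by $e^{\mp s}P^{-1/2}$.

The regularizer at $\bar w[s]$ equals

$$\langle WP^{-1}e^{2s},\bar B^T\bar B\rangle+\langle WP^{-1}e^{-2s},\bar C^T\bar C\rangle,$$

which is even in $s$ because $D(\bar w)=0$. Finally, $\delta=(-\bar BE,\bar CE)$ with $E=2\sinh(s)P^{-1/2}$, so $D(\delta)=ED(\bar w)E=0$. ∎

### 2.1 Regular Minimizers

Let $w^*=(B^*,C^*)$ be the SVD factors of a rank $k$ matrix $X^*=U\Sigma V^T$, and suppose that $w^*$ is stationary. The objective is invariant under $(B,C)\mapsto(BT,CT^{-T})$ when $T$ is invertible, block diagonal, and orthogonal on the blocks of positive weight. Let $\mathcal M$ be the orbit of $w^*$ under this group.

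We need three spaces of directions of the form $(B^*\xi,-C^*\xi^T)$:

- $N_0$ is the tangent space of $\mathcal M$. Here $\xi$ is block diagonal and skew on the blocks of positive weight.
- $N_{00}\subset N_0$ is given by those $\xi$ that are supported on the block of weight zero.
- $N_1$ is given by $\xi\in\mathcal S$.

By invariance $H$ vanishes on $N_0$, and by (3) $G$ vanishes on $N_{00}$. Differentiating Lemma 1 at $s=0$ gives $He=2Ge$ for $e\in N_1$.

The usual condition for Gauss–Newton to be locally contracting is $0\prec H\prec2G$. We require it in all remaining directions.

**Definition.** The point $w^*$ is a *regular minimizer* if $H\succeq0$ with kernel $N_0$, and $2G-H\succeq0$ with kernel $N_1+N_{00}$.

The first condition makes $w^*$ a local minimizer, with quadratic growth away from $\mathcal M$. The group preserves the forms (3), so the corresponding conditions hold at every point of $\mathcal M$.

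Stationarity means that $R=-UWV^T+R_\perp$, with $U^TR_\perp=0$ and $R_\perp V=0$. This leads to a simple test.

**Lemma 2.** *Suppose that $\|\mathcal A\Delta\|^2\ge\mu\|\Delta\|_F^2$, with $\mu>0$, for all $\Delta$ tangent to the rank $k$ matrices at $X^*$. Let $\omega_i=a_i/2+\mu\sigma_i$. If $\omega_1>\dots>\omega_k>\|R_\perp\|_2$, then $w^*$ is regular.*

*Proof.* Write $\delta_B=UE+E_\perp$ and $\delta_C=VF+F_\perp$, with $U^TE_\perp=0$ and $V^TF_\perp=0$. In the forms of $H$ and $2G-H$ we replace $\|\mathcal AL\delta\|^2$ by its lower bound $\mu\|L\delta\|_F^2$.

Column $i$ of $E_\perp$ and $F_\perp$ contributes

$$\omega_i(\|E_{\perp i}\|^2+\|F_{\perp i}\|^2)\pm2E_{\perp i}^TR_\perp F_{\perp i},$$

which is positive definite.

Let $p=(E+F)/\sqrt2$ and $q=(E-F)/\sqrt2$. The diagonal entries contribute $2\mu\sigma_ip_{ii}^2+a_iq_{ii}^2$ to $H$, and $(a_i+2\mu\sigma_i)p_{ii}^2$ to $2G-H$. For $i<j$ define

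$$f_\pm(x,y)=\tfrac12(a_j\pm a_i)(x^2\pm y^2)+\mu(\sqrt{\sigma_j}\,x+\sqrt{\sigma_i}\,y)^2.$$

The entries $(i,j)$ and $(j,i)$ contribute $f_-(p_{ij},p_{ji})+f_+(q_{ij},-q_{ji})$ to $H$. Their contribution to $2G-H$ is the same with $f_+$ and $f_-$ exchanged.

The determinant of $f_-$ is $\frac12(a_j-a_i)(\omega_i-\omega_j)$. Thus $f_-$ is positive definite if $a_i<a_j$, and it is a square if $a_i=a_j$. All contributions are therefore non-negative.

If they all vanish, then $E_\perp$ and $F_\perp$ are zero, $E$ and $F$ are block diagonal, and $L\delta=0$. Hence $\delta=(B^*\xi,-C^*\xi^T)$ with $\xi$ block diagonal. On the blocks of positive weight we also get $q=0$ for $H$, so that $\xi$ is skew, and $p=0$ for $2G-H$, so that $\xi$ is symmetric. ∎

The test covers three common situations.

1. *Denoising.* Let $\mathcal A=I$, and let $b$ have singular values $z_1>\dots>z_k>z_{k+1}$ with $z_k>a_k/2$. The solution has $\sigma_i=z_i-a_i/2$. Then $\omega_i=z_i$ and $\|R_\perp\|_2=z_{k+1}$, which we take to be zero if $k=\min(m,n)$.
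2. *The nuclear norm.* At a rank $k$ solution of the convex problem, $\|R_\perp\|_2\le a_k/2$. It is therefore enough that $\sigma_1,\dots,\sigma_k$ are distinct and that $\mathcal A$ is injective on the tangent space.
3. *Weak regularization and low noise.* For fixed $\mu$ and fixed distinct $\sigma_i$, the test holds when $a_k$ and $\|R_\perp\|_2$ are small.

## 3 Classical Damping

In this section $w^*$ is a regular minimizer. We write $T_\lambda(w)=w-(G+\lambda I)^{-1}g$.

We first deal with zero weights. At a point $w$ near $w^*$, let $\Pi$ be the orthogonal projector onto the directions $(B\xi,-C\xi^T)$ with $\xi$ supported on the block of weight zero. Since $G\Pi=0$ and $\Pi g=0$, replacing $G$ by $\hat G=G+\Pi$ does not change the step. Regularity gives $\ker G=N_{00}$ at $w^*$, so $\hat G\succ0$ nearby. Thus $T_\lambda$ extends analytically to $\lambda=0$. The step in Lemma 1 satisfies $\Pi\delta=0$, and hence $T_0(\bar w[s])=\bar w[-s]$.

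The derivative of $T_\lambda$ at $w^*$ is

$$M_\lambda=I-(\hat G+\lambda I)^{-1}H.$$

The map $M_0$ is self-adjoint in the inner product given by $\hat G$. It equals $I$ on $N_0$ and $-I$ on $N_1$. By regularity it is a strict contraction on their $\hat G$-orthogonal complement $N_2$, where we use the $\hat G$-norm.

Let $\bar w(u)$ parameterize $\mathcal M$ near $w^*=\bar w(0)$. Then

$$w=\bar w(u)[s]+y,\qquad s\in\mathcal S,\quad y\in N_2,$$

defines local coordinates. We denote the coordinates of $T_\lambda(w)$ by $(u',s',y')$, and put $\psi=\varphi(T_\lambda(w))-\varphi(w)$.

**Lemma 3.** *There are $\rho<1$ and $c_0,c_1>0$ such that, for all small $r$, all $|u|,|s|,|y|\le r$ and all $0\le\lambda\le r$,*

$$|y'|\le\rho|y|+c_1\lambda|s|, \tag{5}$$

$$|u'-u|+|s'+s|\le c_1r|y|+c_1\lambda|s|, \tag{6}$$

$$\psi\le-c_0(|y|^2+\lambda|s|^2)+c_1|y||s|^2. \tag{7}$$

*Proof.* We have $T_0(u,s,0)=(u,-s,0)$, and $\partial_yT_0$ is within $O(r)$ of $(0,0,M_0|_{N_2})$. Every $T_\lambda$ fixes the points of $\mathcal M$, so $T_\lambda-T_0=O(\lambda(|s|+|y|))$. This gives (5) and (6).

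For each $u$ and $\lambda$, both $\psi$ and its gradient vanish at $s=y=0$. Its quadratic part there is

$$\langle M_\lambda e,HM_\lambda e\rangle-\langle e,He\rangle,\qquad e=e_1+y,\quad e_1=(\bar Bs,-\bar Cs),$$

with all matrices evaluated at $\bar w(u)$.

First let $\lambda=0$. Since $M_0e_1=-e_1$ and $HM_0$ is symmetric, the quadratic part does not depend on $s$. It is negative definite in $y$ at $u=0$, and hence for small $u$. By Lemma 1, $\psi$ vanishes when $y=0$, so the remainder is $O(|y|(|s|+|y|)^2)$. Therefore, for some $c>0$,

$$\psi|_{\lambda=0}\le-c|y|^2+O(|y||s|^2).$$

Next, $\partial_\lambda\psi$ can be written as a quadratic form in $(s,y)$ whose coefficients are continuous in all variables. If $s$ is supported on a block of weight $a$, then $Ge_1=\frac a2e_1$ and $He_1=ae_1$. Hence

$$M_\lambda e_1=\kappa_a(\lambda)e_1,\qquad \kappa_a(\lambda)=\frac{2\lambda-a}{2\lambda+a}. \tag{8}$$

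The derivative of $\kappa_a^2$ at zero is $-8/a$. The $s$-part of the form is thus negative definite at the origin, and $\partial_\lambda\psi\le-c|s|^2+O(|y|^2)$ nearby. Integrating in $\lambda$ gives (7). ∎

By (7), a step can be rejected only if

$$s\ne0,\qquad \lambda\le\frac{c_1}{c_0}|y|,\qquad |y|\le\frac{c_1}{c_0}|s|^2. \tag{9}$$

The damping is therefore raised only when it is at most a constant times the distance to the family of cycles, which can be much smaller than the distance to $\mathcal M$.

To use this, consider

$$\Phi=\max\big(\lambda,\ \alpha c_1|y|/c_0\big).$$

By (9), a rejection does not increase $\Phi$. In particular there are only finitely many consecutive rejections. By (5), if $r$ is small, an accepted step multiplies $\Phi$ by at most

$$\theta=\max\big(1/\alpha,(1+\rho)/2\big)<1.$$

We index the iterates by accepted steps, and let $\lambda^{(t)}$ be the damping used to go from $w_t$ to $w_{t+1}$. Suppose that initially $|u|,|s|,|y|,\lambda\le r'$, with $r'$ so small that $\Phi\le r$. As long as Lemma 3 applies we have $\lambda^{(t)}\le r\theta^t$ and $|y_t|=O(r\theta^t)$.

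Let $S_t=\sup_{j\ge t}|s_j|$. Summing (5) gives $\sum_{j\ge t}|y_j|=O(|y_t|+rS_t)$. Summing (6) then gives, for small $r$,

$$\sum_{j\ge t}\big(|u_{j+1}-u_j|+|s_{j+1}+s_j|\big)\le O(r)\,(|y_t|+S_t)\le\tfrac12(|y_t|+S_t). \tag{10}$$

These estimates hold with the sums and suprema stopped at the first exit from the region of Lemma 3. They imply $S_0\le2|s_0|+|y_0|$ and $|u_t|=O(r')$, so there is no exit if $r'$ is small enough. Consequently

$$u_t\to u_\infty,\qquad(-1)^ts_t\to s_\infty,\qquad y_t\to0. \tag{11}$$

Larger dampings only cause a transient. Near any $\bar w\in\mathcal M$ we have $|\delta|=O(|w-\bar w|)$, uniformly in $\lambda$. Since $2G-H\succeq0$ at $\bar w$,

$$\psi=-\langle\delta,(2G-H+2\lambda I)\delta\rangle+O(|\delta|^3)\le-\big(2\lambda-O(|w-\bar w|)\big)|\delta|^2. \tag{12}$$

Close enough to $\bar w$, every step with $\lambda\ge r'$ is thus accepted. Hence (11) holds for any $\lambda_0$ if $w_0$ is close enough to $w^*$.

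### 3.1 Exceptional Starting Points

It remains to show that $s_\infty=0$ is exceptional. Fix an initial damping $\lambda\le r'$, and consider a run as above with $s_\infty=0$.

Then $S_t$ is at most the left side of (10), which gives $|s_t|\le|y_t|$ for all $t$. For small $r$ this is incompatible with (9). No step is therefore rejected. We get $\lambda^{(t)}=\lambda\alpha^{-t}$ and $|s_t|+|y_t|=O(r\theta^t)$.

Take two such runs with the same $u_0$ and $y_0$. They use the same maps $T_{\lambda^{(t)}}$. On the segment between their $t$th iterates, the Jacobian is within $O(r\theta^t)$ of that of $T_0$ at a point $(u,0,0)$. Their difference $d_t=(d^u_t,d^s_t,d^y_t)$ thus satisfies

$$|d^y_{t+1}|\le\rho|d^y_t|+O(r\theta^t)|d_t|,$$

$$|d^u_{t+1}-d^u_t|+|d^s_{t+1}+d^s_t|\le c_1r|d^y_t|+O(r\theta^t)|d_t|.$$

Since $d_0^u=0$ and $d_0^y=0$, summation shows that $d^u_t$, $d^y_t$ and $(-1)^td^s_t-d^s_0$ are all $O(r)\sup_j|d_j|$. For small $r$ this gives first $\sup_j|d_j|\le2|d^s_0|$, and then $|d^s_t|\ge|d^s_0|/2$. But $d^s_t\to0$, so $d^s_0=0$.

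For each $(u_0,y_0)$ there is thus at most one exceptional $s_0$. The exceptional set is Borel, so it is null by Fubini's theorem.

We now allow arbitrary starting points. The analysis above applies around every point of $\mathcal M$, and countably many of the resulting neighborhoods cover $\mathcal M$. By (12), a run that converges to a point of $\mathcal M$ is at some time in one of these neighborhoods with $\lambda\le r'$. It is then in the corresponding exceptional set.

All dampings belong to the countable set $\lambda_0\alpha^{\mathbb Z}$. The starting point therefore lies in a countable union of preimages of null sets under finite compositions of the maps $T_\lambda$.

For $\lambda>0$ the map $T_\lambda$ is analytic on the whole space. By (3), its derivative at $w=0$ is invertible unless $\lambda$ is a singular value of $\mathcal A^*b$. An analytic map whose Jacobian determinant is not identically zero is a local diffeomorphism outside a null set, so its preimages of null sets are null. We have proved the following.

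**Theorem 1.** *Let $a_k>0$, let $w^*$ be a regular minimizer, and fix $\alpha>1$ and $\lambda_0>0$.*

*(a) From every starting point sufficiently close to $w^*$, the even and odd accepted iterates of classical LM converge to $\bar w[s]$ and $\bar w[-s]$, for some $\bar w\in\mathcal M$ and $s\in\mathcal S$. The products converge to*

$$X_\infty=\bar B\,(2\cosh(2s)-I)^{-1}\bar C^T .$$

*(b) Suppose that no $\lambda_0\alpha^j$, $j\in\mathbb Z$, is a singular value of $\mathcal A^*b$. Then the set of all starting points from which the iterates converge to a point of $\mathcal M$ has Lebesgue measure zero. In particular, $X_\infty\ne X^*$ for almost every starting point in (a).*

For distinct weights $s$ is diagonal. The limit then has the correct singular vectors, while each penalized singular value is divided by $2\cosh(2s_{ii})-1$. The solver thus adds a shrinking bias of its own. Since both the objective values and the products converge, a stopping test based on their changes does not reveal it.

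## 4 SVD Initialization

SVD factors form a null set, so Theorem 1(b) does not settle the initialization used in [1]. These factors have $D=0$, and we need to find how much imbalance the iteration creates.

Let $s\in\mathcal S$ be supported on a block of weight $a$. At any point $w$, the direction $e=(Bs,-Cs)$ satisfies $Le=0$. Hence $Ge=\frac a2e$ and $\langle g,e\rangle=\frac a2\langle s,D(w)\rangle$. The LM equation gives

$$\langle\delta,e\rangle=-\frac{a}{a+2\lambda}\langle s,D(w)\rangle .$$

Expanding the quadratic map $D$, we obtain on this block the exact identity

$$D(w+\delta)=\kappa_a(\lambda)D(w)+D(\delta). \tag{13}$$

On the cycles, $D(\bar w[s])=2(sK+Ks)+O(|s|^3)$, where $K\succ0$ is the block diagonal part of $\bar B^T\bar B$. Also $I-P^{-1}=4s^2+O(|s|^4)$. Writing $\asymp$ for equality up to positive constant factors, we get

$$\|X_\infty-X^*\|_F\asymp|s_\infty|^2\asymp\lim_{t\to\infty}|D(w_t)|^2. \tag{14}$$

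Assume that $\sigma_1>\dots>\sigma_k$. The SVD factors then depend smoothly on a rank $k$ matrix near $X^*$, once signs are fixed. The signs do not affect the products generated by LM.

Let $w_0$ be the SVD factors of $X_0$, where $\|X_0-X^*\|_F=O(\varepsilon)$. By (10) and (12), $|s_t|=O(\varepsilon)$ and $\lambda^{(t)}=O(\theta^t)$. Then (5) gives $|y_t|=O(\varepsilon\theta^t)$.

The step $\delta_t$ has length $O(\varepsilon)$. It differs by $O(|y_t|+\lambda^{(t)}|s_t|)$ from a step as in Lemma 1, on which $D$ vanishes. Therefore

$$|D(\delta_t)|=O(\varepsilon^2\theta^t). \tag{15}$$

Since $|\kappa_a|\le1$ and $D(w_0)=0$, (13) gives $|D(w_t)|=O(\varepsilon^2)$. By (14) the final error is $O(\varepsilon^4)$.

For the lower bound, let $X_0=X^*+\varepsilon\Delta+o(\varepsilon)$. Then $w_0=w^*+\varepsilon e+o(\varepsilon)$, where $e$ is linear in $\Delta$. Put $\ell_t=\lambda_0\alpha^{-t}$. By (12), any fixed number of initial steps are accepted when $\varepsilon$ is small. So for each $t$ we have $\lambda^{(t)}=\ell_t$ for small $\varepsilon$, and

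$$\delta_t/\varepsilon\to v_t=(M_{\ell_t}-I)M_{\ell_{t-1}}\cdots M_{\ell_0}e.$$

We solve (13) for the entry $D_{kk}=\|B_k\|^2-\|C_k\|^2$. The bounds (15) and $\lambda^{(t)}=O(\theta^t)$ allow dominated convergence, which gives

$$\lim_{\varepsilon\to0}\ \lim_{t\to\infty}\frac{|D_{kk}(w_t)|}{\varepsilon^2}=|Q(\Delta)|,\qquad Q(\Delta)=\sum_{t\ge0}(-1)^tD_{kk}(v_t)\prod_{j>t}\frac{a_k-2\ell_j}{a_k+2\ell_j}. \tag{16}$$

We must check that the quadratic form $Q$ is not zero.

First, the series (16) is analytic in $\lambda_0$ on a half plane $\operatorname{Re}\lambda_0>-c$. Indeed $M_{\ell_t}=M_0+O(\alpha^{-t})$ locally uniformly there, and $M_0$ has $\hat G$-norm one. The vectors $M_{\ell_{t-1}}\cdots M_{\ell_0}e$ are therefore bounded, and their $N_2$ components decay geometrically. It follows that $v_t$ is geometrically close to $N_1$, on which $D$ vanishes. The series thus converges locally uniformly.

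Now let $m>n$. The case $m<n$ is symmetric. Since $\operatorname{rank}R_\perp\le n-k<m-k$, there is a unit vector $\nu$ with $U^T\nu=0$ and $R^T\nu=0$. Let $e$ be zero except for the $k$th column of its $B$-part, which is $\nu$. This direction arises from rotating $U_k$ towards $\nu$, so it corresponds to a tangent $\Delta$.

By (3), $He=Ge=\hat Ge$, and hence $M_0e=0$. At $\lambda_0=0$ we get $v_0=-e$ and $v_t=0$ for $t>0$, so $Q(\Delta)=1$. By analyticity, $Q(\Delta)$ vanishes only for a discrete set of $\lambda_0$. Together with (14) this proves our second result.

**Theorem 2.** *Let $a_k>0$ and let $w^*$ be a regular minimizer with $\sigma_1>\dots>\sigma_k$. Fix $\alpha>1$ and $\lambda_0>0$, and start classical LM from the SVD factors of a rank $k$ matrix $X_0$ close to $X^*$. Then*

$$\|X_\infty-X^*\|_F=O(\|X_0-X^*\|_F^4).$$

*If $m\neq n$ and $\lambda_0$ is outside a discrete set, there are $c>0$ and a non-zero quadratic form $Q$ on the tangent space at $X^*$ such that, for $X_0=X^*+\varepsilon\Delta+o(\varepsilon)$,*

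$$\liminf_{\varepsilon\to0}\ \varepsilon^{-4}\|X_\infty-X^*\|_F\ge c\,Q(\Delta)^2 .$$

*The final error is then $\Theta(\varepsilon^4)$ for almost every $\Delta$.*

The analysis also identifies a remedy. Suppose that the factors are replaced by SVD factors after each accepted step. This is done in [14] to escape spurious stationary points, and in a variant of [5] to keep the factors balanced.

Every iterate then has $D=0$, which forces $|s|=O(|y|)$. For SVD factors near $w^*$ we therefore have

$$\varphi(w)-\varphi(w^*)\asymp|y|^2\asymp\|X-X^*\|_F^2.$$

By (7), each step with small $\lambda$ is accepted and removes a fixed fraction of this gap. The refactorization cannot increase $\varphi$, by the theorem of [1], so the iterates remain near $w^*$. The initial steps with larger $\lambda$ are covered by (12).

**Corollary 1.** *Near a regular minimizer with distinct singular values, classical LM with SVD initialization and SVD refactorization after every accepted step converges linearly to $X^*$.*

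## 5 Arbitrary Damping - Increasing Weights

The cycles can also be attacked by changing the damping rule. We now show that distinct weights create a second obstruction, which no monotone choice of dampings removes.

Consider the denoising problem of Section 2.1 with $0<a_1<\dots<a_k$. Here $H\succ0$ at $w^*$, and we may assume that $b$ is diagonal. Fix $i<j$ and define

$$\rho_{ij}=\frac{a_i\sigma_i+a_j\sigma_j}{a_j\sigma_i+a_i\sigma_j}.$$

Consider the points where $B$ and $C$ both equal a $k\times k$ matrix $F$ padded with zero rows, and $F$ is diagonal apart from $F_{ij}$ and $F_{ji}$. At such a point $g$ belongs to this subspace and $G$ preserves it. Every $T_\lambda$ therefore preserves it too. Let $p=(F_{ij},-F_{ji})$.

We start from $F=O\sqrt\Sigma$, where $O$ is a rotation by $\varepsilon>0$ in the $(i,j)$ plane. These are SVD factors of a matrix at distance $\Theta(\varepsilon)$ from $X^*$, and

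$$p_0=\sin\varepsilon\,(\sqrt{\sigma_j},\sqrt{\sigma_i}).$$

Steps have length $O(|w-w^*|)$ uniformly in $\lambda\ge0$, and $\varphi$ grows quadratically near $w^*$. Any sequence of steps that do not increase $\varphi$ thus stays within $O(\varepsilon)$ of $w^*$.

By (3), the restrictions to the coordinates $p$ at $w^*$ are

$$G+\lambda I=\Lambda+xx^T,\qquad M_\lambda=(\Lambda+xx^T)^{-1}\Lambda',$$

where

$$x=(\sqrt{\sigma_j},-\sqrt{\sigma_i}),\quad \Lambda=\operatorname{diag}(\tfrac{a_j}2+\lambda,\tfrac{a_i}2+\lambda),\quad \Lambda'=\operatorname{diag}(\tfrac{a_i}2+\lambda,\tfrac{a_j}2+\lambda).$$

Put $h=1/(1+\lambda)$. All constants below are independent of $\lambda$ and $\varepsilon$. The matrix $(G+\lambda I)^{-1}$ has positive entries. The entries of $M_\lambda$ are at least $ch$, its determinant is at least $c$, and $M_\lambda=I+O(h)$.

The map $T_\lambda$ preserves $p=0$, and its second derivatives are $O(h)$. The exact update can therefore be written

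$$p'=Np,\qquad N=M_\lambda+O(\varepsilon h).$$

In particular $N\ge(1-O(\varepsilon))M_\lambda$ entrywise.

Let $\pi>0$ be the Perron vector of $M_0$, with eigenvalue $\bar\rho<1$. Then $H\pi=(1-\bar\rho)G\pi$, and for every $\lambda\ge0$,

$$M_\lambda\pi=\bar\rho\,\pi+(1-\bar\rho)\lambda(G+\lambda I)^{-1}\pi\ge\bar\rho\,\pi.$$

Take $v=(\sqrt{\sigma_i},\sqrt{\sigma_j})$, so that $x^Tv=0$. At $\lambda=0$ its Rayleigh quotient $v^T\Lambda'v/v^TGv$ equals $\rho_{ij}$. It is not an eigenvector, because $a_i\ne a_j$. Hence $\bar\rho>\rho_{ij}$. For small $\varepsilon$, induction gives

$$p_t\ge c\,\varepsilon\rho_{ij}^t\,\pi. \tag{17}$$

We finally check that this error is present in the product, whose $(i,j)$ entry is $x^Tp+O(\varepsilon|p|)$. With $\vartheta=(a_j+2\lambda)/(a_i+2\lambda)$ we have

$$x^TM_\lambda v=\frac{\sqrt{\sigma_i\sigma_j}\,(\vartheta^{-1}-\vartheta)}{1+x^T\Lambda^{-1}x}\le-ch.$$

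For small $\beta>0$, let $x_\beta=x+(\beta,0)$ and consider the cone $\mathcal K=\{p>0:\ x_\beta^Tp\le0\}$. It contains $p_0$, and its boundary ray of smallest slope is spanned by some $v_\beta=v+O(\beta)$. If $\beta$ and $\varepsilon$ are small, then

$$x_\beta^TNv_\beta=x_\beta^T(N-I)v_\beta\le-ch+O((\beta+\varepsilon)h)<0.$$

A positive matrix with positive determinant preserves the order of slopes, so $N\mathcal K\subset\mathcal K$. On $\mathcal K$ we have $|x^Tp|\ge c|p|$, with $c$ depending on $\beta$. Since $X^*_{ij}=0$, (17) gives the following.

**Theorem 3.** *Let $\mathcal A=I$, let $b$ have singular values $z_1>\dots>z_k>z_{k+1}$, and let $0<a_1<\dots<a_k<2z_k$. For each $i<j$ there are $c>0$ and rank $k$ matrices $X_0\ne X^*$, arbitrarily close to $X^*$, with the following property. Every sequence of LM steps from the SVD factors of $X_0$, with arbitrary non-negative dampings and non-increasing objective values, satisfies*

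$$\|X_t-X^*\|_F\ge c\,\rho_{ij}^{\,t}\,\|X_0-X^*\|_F\qquad\text{for all }t.$$

For fixed $X^*$, the number $\rho_{ij}$ does not change when all weights are scaled down. A small residual therefore does not give a fast rate. Moreover,

$$1-\rho_{ij}=\frac{(a_j-a_i)(\sigma_i-\sigma_j)}{a_j\sigma_i+a_i\sigma_j}\le\ln\frac{a_j}{a_i}\,\ln\frac{\sigma_i}{\sigma_j}.$$

By the Cauchy–Schwarz inequality, some consecutive pair has

$$1-\rho_{ij}\le\frac{\ln(a_k/a_1)\,\ln(\sigma_1/\sigma_k)}{(k-1)^2}.$$

When $a_k/a_1$ and $\sigma_1/\sigma_k$ are bounded, LM thus asymptotically needs $\Omega(k^2)$ steps per digit in the worst case. The same problem is solved exactly by one singular value thresholding.

## 6 Conclusions

The reformulation of [1] is exact, but near a regular minimizer the accompanying solver has an accuracy limit. Under the assumptions of Theorem 2 it generically turns an error $\varepsilon$ into one of order $\varepsilon^4$, and then alternates between two factorizations of the wrong matrix. This is still a large gain, in agreement with the improvements over ADMM reported in [1]. Refactorizing after each step restores local convergence.

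Our results concern exact arithmetic and joint LM steps in $B$ and $C$. They do not cover variable projection, Newton's method with the full Hessian, or the variant in [1] with additional translation variables. We have also not treated minimizers at which $2G-H$ is indefinite, where rejected steps may keep the damping from vanishing.
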